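# What the Average Reveals in Federated Learning for the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated methods for the linear quadratic regulator (LQR) minimize the average cost of a fleet while each agent's dynamics stay local. We ask whether the aggregated updates reveal those dynamics, and whether scalar messages reveal less than full gradients. First, we classify the plants that can hide in an average. A controllable plant whose input matrix has rank at least two cannot: the average gradient on any open set determines its share of the fleet, up to a sign symmetry and whatever the fleet size. Every other plant can be masked exactly by arbitrarily similar agents. Second, we determine the minimax rate of recovering a fleet with $k$ plant types from $T$ noisy rounds. It is $T^{-1/(4k-2)}$ under full-gradient averaging, but $T^{-1/2}$ under scalar projections with public seeds. Agent-specific projections therefore remove the protection that averaging provides.

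## I. Introduction

Policy gradient methods solve the LQR problem without a model [1]. FedLQR [2] applies them to a fleet of similar systems by averaging local updates at a server. Rostami, Talebi and Kia [3] introduced ScalarFedLQR, in which each agent uploads one projection of its gradient along its own random direction. A sequel [4] treats heterogeneous agents and unreliable uplinks, with the server broadcasting the seeds of the directions.

There are two reasons to expect such protocols to conceal an agent's dynamics. The first is *averaging*. A listener on the downlink sees only sums over the fleet, as does a server under secure aggregation [5]. For least-squares objectives, the average gradient reveals only pooled statistics, because an average of quadratics is another quadratic. The second is *projection*. Motivated in part by gradient inversion [6], the authors of [3] point out that no full local gradient is transmitted, and [7] quantifies the error of reconstructing a gradient from one round of projections.

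We examine both mechanisms for the LQR cost.

**Theorem** (Informal). *A plant $(A,B)$ can be hidden in the average cost of a finite fleet if and only if it is uncontrollable or $\operatorname{rank}B=1$. For similar controllable multi-input plants of $k$ types, with at least three states, recovery to accuracy $w$ from noisy aggregates takes on the order of $w^{-(4k-2)}$ rounds of FedLQR in the worst case. It takes on the order of $w^{-2}$ rounds of ScalarFedLQR with public seeds.* □

To our knowledge, identifiability of a fleet from its average LQR cost has not been studied. The closest results concern general federated learning. Elkordy et al. [8] bound the mutual information leaked by aggregates of identically distributed clients. Lam et al. [9] and So et al. [10] recover individual updates by exploiting changes in participation between rounds. Our treatment of scalar messages adapts their idea, with the directions acting as the spreading codes of multiuser detection [11]. Our classification concerns a case those attacks do not cover, in which every agent participates in every round and only the plain average is seen.

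The proofs borrow two further ideas. Identifying the summands of a function by its complex singularities follows Fefferman's work on neural networks [12]. The exponent $1/(4k-2)$ and the use of moment matching come from finite mixture estimation [13], [14]. The new ingredients are the description of which LQR costs can share a singularity, an exact linear relation among single-input costs, and a sharp inverse inequality for average LQR gradients.

§II formulates the problem, and §III gives the reconstruction algorithm. §IV proves the classification and the rates. §V gives examples, and §VI concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation and Objective

A *plant* is a stabilizable real pair $\theta=[A\ \ B]\in\mathbb R^{n\times(n+m)}$ with $B\ne0$. A gain $K$ has $d=mn$ entries. Matrix norms are Frobenius norms, and transposes involve no conjugation. The weights $Q,R\succ0$ and the second moment $\Sigma\succ0$ of the initial state are common and public.

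With $F=A-BK$ and $Q_K=Q+K^\top RK$, the cost of a stabilizing gain is
$$
J_\theta(K)=\sum_{j\ge0}\operatorname{tr}\big(Q_KF^j\Sigma F^{j\top}\big)
=\operatorname{vec}(Q_K)^\top(I-F\otimes F)^{-1}\operatorname{vec}\Sigma .
$$
It extends to a rational function of $K\in\mathbb C^{m\times n}$ with denominator
$$
D_\theta(K)=\det(I-F\otimes F)=\prod_{a,b}(1-\lambda_a\lambda_b),
$$
where the $\lambda_a$ are the eigenvalues of $F$. Numerator and denominator have degree at most $2n^2$.

A *fleet* is a finite list $\theta_1,\dots,\theta_M$ of plants with a common stabilizing gain. Its cost is $J_{\rm avg}=\frac1M\sum_iJ_{\theta_i}$. Since $J_{-\theta}=J_\theta$, we define the *share* of $\theta$ as the fraction of agents whose plant is $\pm\theta$. Two fleets are *indistinguishable* if their average gradients agree on a nonempty open set of gains stabilizing both.

- A plant is **exposed** if indistinguishable fleets, of any sizes, always give it the same share.
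- A plant $\theta$ is **maskable** if, for every $\epsilon>0$, there are two indistinguishable fleets of equal size that lie within $\epsilon$ of $\theta$ and have no plant in common, one of which contains $\theta$.

Our first objective is to decide which plants are exposed. The second concerns noisy training and uses the following assumptions.

**Assumption 1** (Similar agents). The nominal plant $\theta_0$ is controllable, its input matrix has rank at least two, and $n\ge3$. The set $\mathcal K$ is a closed ball, of positive radius, of gains stabilizing $\theta_0$. All agents lie in $\mathcal P=\{\theta:\|\theta-\theta_0\|\le\epsilon\}$, where $0<\epsilon\le\epsilon_0$ and $\epsilon_0$ is given by Lemma 3.

**Assumption 2** (Gradient oracle). Given the past, the local estimates $\tilde g_{t,i}$ at round $t$ are independent with laws $\mathcal N(\nabla J_{\theta_i}(K_t),\sigma^2I_d)$, where $\sigma>0$.

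The aggregates of FedLQR with one local step and of ScalarFedLQR are, respectively,
$$
\bar g_t=\frac1M\sum_i\tilde g_{t,i}
\qquad\text{and}\qquad
\bar g_t=\frac1M\sum_iv_{t,i}v_{t,i}^\top\tilde g_{t,i}.
$$
The $v_{t,i}$ are independent and uniform on $\{\pm1\}^d$, and are drawn independently of the oracle. Starting from a fixed $K_0\in\mathcal K$, the server broadcasts $K_t-\eta\bar g_t$ with $\eta>0$. The agents project this onto $\mathcal K$ to obtain $K_{t+1}$, which preserves stability under Gaussian noise.

The observer is passive and sees no uplink message. It knows the protocol parameters and hears the broadcasts, so it knows every $K_t$ and $\bar g_t$. In ScalarFedLQR it also knows the directions, as happens when the seeds are broadcast [3, footnote 2], [4].

Let $\mathcal F_k\subset\mathcal P^M$ be the set of fleets with at most $k$ distinct plants. Let $\operatorname{dist}$ be the Hausdorff distance between the sets of plants in two fleets. We seek the order of
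$$
\mathcal R_T=\inf_{\hat{\boldsymbol\theta}}\ \sup_{\boldsymbol\theta\in\mathcal F_k}\ \mathbb E\operatorname{dist}(\hat{\boldsymbol\theta},\boldsymbol\theta),
$$
where the infimum is over estimators based on $T$ rounds. Constants $c,C>0$ may depend on all fixed data, including $M$ and $k$, but not on $T$ or the fleet.

## III. Reconstruction Algorithm

In ScalarFedLQR the observer can compute
$$
Y_{t,i}=\frac{M}{d-1}\big(v_{t,i}v_{t,i}^\top-I\big)\bar g_t .
$$
Since $\mathbb E\,vv^\top=I$, the terms from agents other than $i$ have mean zero. Since also $(vv^\top-I)vv^\top=(d-1)vv^\top$,
$$
\mathbb E[Y_{t,i}\mid\text{past}]=\nabla J_{\theta_i}(K_t). \tag{1}
$$
Algorithm 1 fits a plant or a fleet to such unbiased observations.

> **Algorithm 1: Reconstruction from broadcasts**
>
> 1. Let $\psi(K)$ be the vector of monomials in the entries of $K$ of degree at most $8kn^2$. For observations $Y=(Y_t)$ and a candidate gradient map $g$, set
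> $$S(Y,g)=\frac1T\sum_{t<T}\big(Y_t-g(K_t)\big)\psi(K_t)^\top.$$
> 2. **FedLQR:** return a fleet in $\mathcal F_k$ minimizing $\|S(\bar g,\nabla J_{\rm avg})\|$.
> 3. **ScalarFedLQR:** for each $i$, return $\hat\theta_i\in\mathcal P$ minimizing $\|S(Y_{\cdot,i},\nabla J_\theta)\|$.

The minima exist by compactness. We make no claim of computational efficiency.

## IV. Identifiability and Convergence Analysis

The first lemma finds a singularity of a multi-input cost that other plants cannot cancel. It is the complexification of the part of the stability boundary where a conjugate pair of eigenvalues crosses the unit circle.

**Lemma 1** (An identifying pole). *Let $\theta$ be controllable with $\operatorname{rank}B\ge2$. Then $J_\theta$ has a pole along an irreducible hypersurface $\mathcal H\subset\mathbb C^{m\times n}$, which equals $\{\det F=1\}$ when $n=2$. If $\theta'$ is any plant such that $D_{\theta'}$ vanishes on $\mathcal H$, then*

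- *$\theta'=\pm\theta$ when $n\ge3$;*
- *$\theta'=V\theta$ for a real matrix $V$ with $\det V=1$ when $n=2$.*

With one input, the costs instead satisfy a linear relation whose form does not depend on the state dimension.

**Lemma 2** (A relation among single-input costs). *Let $\theta$ be controllable with $\operatorname{rank}B=1$. There is a continuous injective family of plants $\theta_{\alpha,\beta}$, $\alpha>\beta$, with $\theta_{1,-1}=\theta$ and the following property. For $h>0$, $\alpha_j=1+jh$ and $\beta_l=-1-lh$,*
$$
\sum_{j,l=0}^{7}(-1)^{j+l}\binom7j\binom7l(\alpha_j-\beta_l)^3\,J_{\theta_{\alpha_j,\beta_l}}(K)=0 \tag{2}
$$
*at every $K$ stabilizing these 64 plants. The family does not depend on $Q,R,\Sigma$.*

These lemmas give the classification, which uses neither assumption.

**Theorem 1** (Which plants can hide). *A plant is exposed if it is controllable and $\operatorname{rank}B\ge2$. Every other plant is maskable.* □

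*Proof.* **Exposure.** If two fleets are indistinguishable, the difference of their costs is a constant rational function. Hence
$$
c_0J_\theta=\text{const}+\sum_jc_jJ_{\theta_j},\qquad\theta_j\ne\pm\theta, \tag{3}
$$
where $c_0$ is the difference of the shares of $\theta$. For $n\ge3$, Lemma 1 shows that the right side has no pole along $\mathcal H$. Thus $c_0=0$.

For $n=2$, put $\tau=\operatorname{tr}F$, $\delta=\det F$ and $\hat F=\operatorname{adj}F$. Then
$$
(1-\delta)J_\theta=\frac{\operatorname{tr}\Big(Q_K\big[(1+\delta)(\Sigma+\hat F\Sigma\hat F^\top)-\tau(\hat F\Sigma+\Sigma\hat F^\top)\big]\Big)}{(1+\delta)^2-\tau^2}, \tag{4}
$$
as one checks by diagonalizing a generic $F$. Multiply (3) by $1-\delta$ and restrict to $\mathcal H$. By Lemma 1, only plants $V_j\theta$ with $\det V_j=1$ and $V_j\ne\pm I$ survive on the right.

These $V_j$ are not scalar matrices. So for the nilpotent matrix $N=s\left(\begin{smallmatrix}a&-a^2\\1&-a\end{smallmatrix}\right)$, each $\operatorname{tr}(V_j(I+N))$ is a nonconstant polynomial in $(s,a)$. Choose real $s\neq0$ and $a$ so that none of them equals $\pm2$. Since $B$ is onto, some real $K$ gives $F=I+N$.

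By (4), every surviving term on the right is regular at this $K$. For $\theta$ itself, the denominator of (4) vanishes at $K$, though not identically on $\mathcal H$. Its numerator equals $2\operatorname{tr}(Q_KN\Sigma N^\top)>0$. Again $c_0=0$.

**Masking a controllable plant with $\operatorname{rank}B=1$.** Take $1/h$ to be a large integer and divide (2) by $h^3$. The coefficients become nonzero integers. They sum to zero, because a seventh difference annihilates cubics.

Use the positive coefficients as multiplicities in one fleet, and the absolute values of the negative ones in another. The fleets have equal size, equal cost and no common plant, and the first contains $\theta$. As $h\to0$, all their plants tend to $\theta$. Any given compact set of gains stabilizing $\theta$ therefore eventually stabilizes both fleets.

**Masking an uncontrollable plant.** In Kalman coordinates,
$$
A=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix},
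$$
with both diagonal blocks nonempty. Replace $A_{12}$ by $A_{12}+sZ$ with $Z\ne0$. The stabilizing set is unchanged and each power of $F$ is affine in $s$, so the cost is quadratic in $s$. The triples $\{0,4,5\}$ and $\{1,2,6\}$ have equal sums and equal sums of squares. For small $h$, the fleets $s\in\{0,4h,5h\}$ and $s\in\{h,2h,6h\}$ are as required. ∎

In particular, a fleet of exposed plants is determined by its average gradient on an arbitrarily small ball, up to order, signs and replication.

### A. Sharp recovery rates

The next lemma makes exposure quantitative, and the one after it shows that its exponent is optimal. Write $\|g\|_{\mathcal K}=\max_{K\in\mathcal K}\|g(K)\|$.

**Lemma 3** (Inverse inequality). *For $\theta_0$ and $\mathcal K$ as in Assumption 1, there is $\epsilon_0>0$, independent of $M$ and $k$, such that the following holds for $\epsilon\le\epsilon_0$. Every gain in $\mathcal K$ stabilizes every plant in $\mathcal P$, and any two fleets in $\mathcal F_k$ satisfy*
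$$
\|\nabla J_{\rm avg}-\nabla J'_{\rm avg}\|_{\mathcal K}\ \ge\ c\operatorname{dist}(\boldsymbol\theta,\boldsymbol\theta')^{2k-1}.
$$

**Lemma 4** (Moment matching with equal weights). *If $M\ge2k-1$, there are lists $(a_i),(b_i)\in[0,1]^M$, each with $k$ distinct values and with no value in common, such that $\sum_ia_i^l=\sum_ib_i^l$ for $0\le l\le2k-2$.*

**Theorem 2** (Leakage rates). *Under Assumptions 1 and 2, let $M\ge\max\{d,2k-1\}$. Then*
$$
\mathcal R_T\asymp T^{-1/(4k-2)}\ \text{ for FedLQR},\qquad
\mathcal R_T\asymp T^{-1/2}\ \text{ for ScalarFedLQR}.
$$
*Algorithm 1 attains both rates. In ScalarFedLQR it also assigns each plant to its owner: every fleet in $\mathcal P^M$ satisfies $\mathbb E\max_i\|\hat\theta_i-\theta_i\|\le CT^{-1/2}$.* □

*Proof.* **Excitation.** In FedLQR, given the past, $K_t-\eta\bar g_t$ is Gaussian with bounded mean and a fixed nonsingular covariance. In ScalarFedLQR the same holds on the event that the directions equal a fixed family spanning $\mathbb R^d$. Such a family exists because $M\ge d$, and the event has probability $2^{-dM}$.

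In both cases the conditional law of $K_{t+1}$ dominates a fixed multiple of Lebesgue measure on $\mathcal K$. Hence
$$
\mathbb E[\psi(K_{t+1})\psi(K_{t+1})^\top\mid\text{past}]\succeq cI .
$$
By Chebyshev's inequality for bounded martingale differences, the event
$$
\mathcal E=\Big\{\tfrac1T\textstyle\sum_{t<T}\psi(K_t)\psi(K_t)^\top\succeq \tfrac c4I\Big\}
$$
has probability at least $1-C/T$.

**Upper bounds.** Let $g$ be the true gradient map being fitted, either $\nabla J_{\rm avg}$ or $\nabla J_{\theta_i}$, and let $\hat g$ be the fitted map. By Assumption 2 and (1), $S(Y,g)$ is an average of martingale differences with bounded second moments. Thus $\mathbb E\|S(Y,g)\|\le CT^{-1/2}$.

Let $q$ be the product of $D_\theta^2$ over the at most $2k$ distinct plants occurring in $g$ and $\hat g$. Then $c\le q\le C$ on $\mathcal K$. The degree bounds of §II give $g-\hat g=W\psi/q$ for some matrix $W$. By optimality of $\hat g$,
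$$
\Big\|W\,\frac1T\sum_{t<T}\frac{\psi(K_t)\psi(K_t)^\top}{q(K_t)}\Big\|
=\|S(Y,\hat g)-S(Y,g)\|\le2\|S(Y,g)\|.
$$
On $\mathcal E$ this gives $\|g-\hat g\|_{\mathcal K}\le C\|S(Y,g)\|$. Off $\mathcal E$ the left side is bounded. Therefore $\mathbb E\|g-\hat g\|_{\mathcal K}\le CT^{-1/2}$.

For FedLQR, apply Lemma 3 and Jensen's inequality. For ScalarFedLQR, apply Lemma 3 to one-agent fleets, where the exponent is one, and sum over $i$.

**Lower bounds.** Fix a unit matrix $\Psi$ and $0<w\le\epsilon$. With the lists of Lemma 4, consider the fleets $(\theta_0+wa_i\Psi)_i$ and $(\theta_0+wb_i\Psi)_i$. They lie in $\mathcal F_k$ at distance at least $cw$. By Taylor's theorem, their average gradients differ by at most $Cw^{2k-1}$ on $\mathcal K$.

In FedLQR, $\bar g_t$ is conditionally Gaussian with covariance $\sigma^2I/M$. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $CTw^{4k-2}$. Take $w$ to be a small multiple of $T^{-1/(4k-2)}$. Pinsker's inequality and Le Cam's two-point bound give $\mathcal R_T\ge cw$.

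For ScalarFedLQR, compare the homogeneous fleets at $\theta_0$ and $\theta_0+w\Psi$. Even if all local estimates are revealed, the divergence is at most $CTw^2$. The same argument gives $\mathcal R_T\ge cT^{-1/2}$. ∎

The hard fleets have spread of order $w$, so the gap concerns the task of telling similar agents apart. It is caused by the use of a different direction for each agent. If all agents share one direction, the aggregate is a projection of the FedLQR aggregate. The FedLQR lower bound and the masks of Theorem 1 then remain valid with a scalar uplink. The price is that the projection error no longer averages out across the fleet.

## V. Examples

*1) The benchmark of [3].* There $n=m=3$, the nominal input matrix is $I_3$, and $M=10$. Every sufficiently similar plant is exposed. With five plant types, $M\ge\max\{d,2k-1\}=9$. Under Assumptions 1 and 2, accuracy $w$ requires on the order of $w^{-18}$ rounds of FedLQR, against $w^{-2}$ rounds of ScalarFedLQR.

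*2) A mask that can be checked by hand.* Let $n=m=1$, $f=A-BK$, and $\theta_{\alpha,\beta}=[\,2A-\alpha-\beta\ \ \ 2B\,]/(\alpha-\beta)$. Then
$$
J_{\theta_{\alpha,\beta}}=\frac{Q_K\Sigma}{4}(\alpha-\beta)\Big(\frac1{\alpha-f}+\frac1{f-\beta}\Big).
$$
Taking second differences in both $\alpha$ and $\beta$ annihilates this expression. On the grid $\{1,2,3\}\times\{-1,-2,-3\}$, form one fleet from the four corners and four copies of the center. Form another from two copies of each edge midpoint. These disjoint fleets of eight have the same average cost for all $|f|<1$. At $f=0$, both give $\frac{13}{12}Q_K\Sigma$.

## VI. Conclusion

A plant can hide in a finite average of LQR costs exactly when it is uncontrollable or has one effective input. For the remaining plants, averaging can only slow recovery, and agent-specific projections with public seeds restore the parametric rate.

Theorem 1 covers all dimensions. Theorem 2 requires $n\ge3$ and an unbiased Gaussian oracle, so it omits the smoothing and truncation bias of rollout estimators. Its constants are not explicit. We have not determined the exact FedLQR exponent when $k>(M+1)/2$, or the rate of ScalarFedLQR with secret seeds.

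## Appendix: Technical Details

### Eigenvector coordinates

Let $\theta$ be controllable with $r=\operatorname{rank}B\ge2$, and put $\pi=[I\ \ 0]$. As in eigenstructure assignment [15], define
$$
E(z)=\{e=(x,u):Ax+Bu=zx\},\qquad X(z)=\pi E(z).
$$
By the Hautus test, $\dim E(z)=m$. The kernel of $\pi$ on $E(z)$ is $0\oplus\ker B$, so $\dim X(z)=r$.

Any infinite family of the spaces $E(z)$ spans $\mathbb C^{n+m}$. Indeed, an annihilating covector $(p,q)$ satisfies $p^\top(zI-A)^{-1}B+q^\top\equiv0$. This forces $q=0$, and then $p=0$ by controllability.

Let
$$
\mathcal W=\{(\lambda_a,e_a)_{a=1}^n:\ \lambda_1\lambda_2=1,\ \ e_a=(x_a,u_a)\in E(\lambda_a)\}.
$$
This is a vector bundle over $(\mathbb C\setminus\{0\})\times\mathbb C^{n-2}$, hence a smooth irreducible variety. Where the $x_a$ form a basis, let $(y_a)$ be the dual basis and define the associated gain by $Kx_a=-u_a$. Then $F=\sum_a\lambda_ax_ay_a^\top$.

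Call a point of $\mathcal W$ *regular* if:

1. the $x_a$ form a basis, the $\lambda_a$ are distinct, and $\lambda_a\lambda_b\ne1$ unless $\{a,b\}=\{1,2\}$;
2. $(x_1^\top Q_Kx_2)(y_1^\top\Sigma y_2)\ne0$;
3. $\operatorname{im}B+\operatorname{span}(x_3,\dots,x_n)=\mathbb C^n$.

Pole placement gives a real gain whose closed-loop eigenvalues are $\pm\mathrm i$ and $n-2$ distinct numbers in $(0,1)$. Taking $x_2=\bar x_1$ gives $y_2=\bar y_1$, so conditions 1 and 2 hold there. Condition 3 holds somewhere, because the $X(z)$ span $\mathbb C^n$ and $n-r\le n-2$. By irreducibility, the regular points form a dense Zariski-open set.

At a regular point, condition 3 implies that $B^\top y_1$ and $B^\top y_2$ are linearly independent.

**Lemma 5.** *Let $n\ge3$. If a matrix $\Psi$ satisfies $\Psi e_1\wedge x_1\wedge x_2=0$ on $\mathcal W$, then $\Psi=a_1\theta+a_0\pi$ for scalars $a_0,a_1$.*

*Proof.* Fix $z\ne0,\pm1$. If $r=2$, then $X(z)\ne X(1/z)$. Otherwise every $x\in X(z)$ would satisfy $(z-1/z)x\in\operatorname{im}B$. Then $X(z)=\operatorname{im}B$ would be $A$-invariant, contradicting controllability.

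Thus, for any $r\geq2$, a dense set of $e=(x,u)\in E(z)$ satisfies $\dim(\mathbb Cx+X(1/z))\ge3$. The wedge product of $\Psi e\wedge x$ with every vector in this space is zero. A nonzero $\Psi e\wedge x$ has this property only on a plane. Hence $\Psi e\wedge x=0$ for these $e$, and by continuity on all of $E(z)$.

So $\Psi e$ is a multiple of $x$ whenever $x\ne0$. Comparing $e$, $e'$ and $e+e'$ shows that the multiples agree when $x$ and $x'$ are independent. Since $r\ge2$, it follows that $\Psi=\mu(z)\pi$ on $E(z)$ for a scalar $\mu(z)$.

Take a nonzero column of $\operatorname{adj}(zI-A)B$ and divide it by the greatest common divisor of its entries. Call the result $x(z)$. The vector $(zI-A)x(z)$ is a polynomial multiple of a column of $B$. So $x(z)$ extends to a polynomial vector $e(z)\in E(z)$ of degree $\deg x+1$.

Now $\mu(z)x(z)=\Psi e(z)$. Since the entries of $x$ are coprime, Bézout's identity shows that $\mu$ is a polynomial. Comparing degrees gives $\mu(z)=a_1z+a_0$. Therefore $\Psi-a_1\theta-a_0\pi$ vanishes on infinitely many $E(z)$ and is zero. ∎

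### Proof of Lemma 1

Let $\mathcal H$ be the Zariski closure of the gains of regular points. It is irreducible and contained in $\{D_\theta=0\}$.

Near such a gain, the eigenvalues and eigenvectors of $F$ depend holomorphically on $(\theta,K)$, and
$$
J_\theta=\sum_{a,b}\frac{(x_a^\top Q_Kx_b)(y_a^\top\Sigma y_b)}{1-\lambda_a\lambda_b}. \tag{5}
$$
The function $\phi=\lambda_1\lambda_2$ has differential
$$
d\phi=\lambda_2y_1^\top(d\theta\,e_1-B\,dK\,x_1)+\lambda_1y_2^\top(d\theta\,e_2-B\,dK\,x_2), \tag{6}
$$
whose $K$-component is nonzero. So $\{D_\theta=0\}$ is locally the smooth hypersurface $\{\phi=1\}$, and its nearby points are gains of regular points. Hence $\mathcal H$ is a hypersurface that agrees locally with $\{\phi=1\}$. By (5) and condition 2, $J_\theta$ has a simple pole along it.

Suppose that $D_{\theta'}$ vanishes on $\mathcal H$. Stabilizability gives $D_{\theta'}\not\equiv0$, so $\mathcal H$ is an irreducible component of $\{D_{\theta'}=0\}$. Take a regular point whose gain $K$ lies on no other component. Such points are dense in $\mathcal W$.

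The matrix $F'=A'-B'K$ has eigenvectors $x_1',x_2'$, possibly equal, whose eigenvalues have product one. Let $p^\top x_1'=p^\top x_2'=0$ and $a\in\mathbb C^m$. These eigenpairs persist along the line $K+s\,ap^\top$. The line therefore lies in $\{D_{\theta'}=0\}$, and near $K$ it lies in $\mathcal H$. By (6),
$$
\lambda_2(y_1^\top Ba)(p^\top x_1)+\lambda_1(y_2^\top Ba)(p^\top x_2)=0 .
$$
Since $a$ is arbitrary and $B^\top y_1,B^\top y_2$ are independent, $p^\top x_1=p^\top x_2=0$. Thus $\operatorname{span}(x_1',x_2')=\operatorname{span}(x_1,x_2)$, and $F'$ acts on this plane with determinant one. As $F'x_a=\theta'e_a$, we obtain
$$
\theta'e_1\wedge\theta'e_2=x_1\wedge x_2 . \tag{7}
$$
By density, (7) holds on all of $\mathcal W$.

Let $n\ge3$. Wedging (7) with $\theta'e_1$ and applying Lemma 5 gives $\theta'=a_1\theta+a_0\pi$. Then (7) says that $(a_1z+a_0)(a_1/z+a_0)\equiv1$. Since $B'\ne0$ forces $a_1\ne0$, we get $a_0=0$ and $a_1=\pm1$.

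Let $n=2$. The map $K\mapsto F$ is affine and onto, so $\{\det F=1\}$ is irreducible and equals $\mathcal H$. At $\lambda_1=1$, (7) shows that $\theta'E(1)=\mathbb C^2$, and hence that $\theta'$ vanishes on $0\oplus\ker B$. This is the kernel of the surjection $e\mapsto(\theta e,\pi e)$. Thus $\theta'=V\theta+V_0\pi$ for real matrices $V,V_0$, and (7) reads
$$
(zV+V_0)x_1\wedge(z^{-1}V+V_0)x_2=x_1\wedge x_2
$$
for all $x_1,x_2$ and $z\ne0$. Comparing powers of $z$ gives $Vx_1\wedge V_0x_2=0$ and $\det V+\det V_0=1$. So one of the two matrices is invertible and the other is zero. Since $B'\ne0$, it is $V_0$ that vanishes. ∎

### Proof of Lemma 2

**The family.** Write $B=bc^\top$, $p_0=\det(zI-A)$ and $\xi=\operatorname{adj}(zI-A)b$. By controllability, the entries of $\xi$ form a basis of the polynomials of degree less than $n$. Also $z\xi=A\xi+bp_0$.

Put $\ell=\lfloor n/2\rfloor$ and $\nu=z+1/z$. Let $\zeta=z$ for odd $n$ and $\zeta=1/z$ for even $n$. Every real polynomial $f$ of degree at most $n$ has a unique expression
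$$
f=z^\ell\big(U(\nu)+\zeta W(\nu)\big),\qquad\deg U\le\ell,\quad\deg W\le n-1-\ell .
$$
Uniqueness follows by substituting $1/z$ for $z$, and existence by counting dimensions. The coefficient of $z^n$ in $f$ is the coefficient of $\nu^\ell$ in $W$ for odd $n$, and in $U$ for even $n$.

Let $\gamma=(\alpha+\beta)/2$, $\delta=(\alpha-\beta)/2$ and $\omega=\gamma+\delta\zeta$. Define
$$
Lf=z^\ell(U+\omega W).
$$
Thus $L$ maps $(U,W)$ to $(U+\gamma W,\delta W)$. Both $L$ and $\delta L^{-1}$ are affine in $(\alpha,\beta)$, and $L$ multiplies the coefficient of $z^n$ by $\delta$ or by $1$. Consequently the entries of $L\xi$ again form a basis of the polynomials of degree less than $n$, and $Lp_0$ has degree $n$. So
$$
z\,L\xi=A'\,L\xi+b'\,Lp_0
$$
defines $A'$ and $b'$ uniquely. Set $\theta_{\alpha,\beta}=[A'\ \ b'c^\top]$. This family is continuous, and $\theta_{1,-1}=\theta$.

The entries of $(zI-A')^{-1}b'=L\xi/Lp_0$ are linearly independent, so the new pair is controllable. The entries of $L\xi$ are coprime, so this quotient determines $L$ up to a scalar. The identities $Lz^\ell=z^\ell$ and $L(z^\ell\zeta)=z^\ell\omega$ then determine $(\alpha,\beta)$. The family is therefore injective.

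**The cost as an integral.** Fix a gain $K$ stabilizing $\theta$. Write its closed-loop characteristic polynomial as
$$
p=p_0+c^\top K\xi=z^\ell(U+\zeta W).
$$
The matrix $F'=A'-b'c^\top K$ satisfies $zL\xi=F'L\xi+b'Lp$. Hence $F'=P\,C_{Lp}P^{-1}$, where $L\xi=P(1,z,\dots,z^{n-1})^\top$ and $C_{Lp}$ is the companion matrix of $Lp$. Consider
$$
N(z)=\delta\,Lp(z)\,(zI-F')^{-1}=P\cdot Lp(z)(zI-C_{Lp})^{-1}\cdot\delta P^{-1}.
$$
The middle factor is $\operatorname{adj}(zI-C_{Lp})$ times the leading coefficient of $Lp$. It is linear in the coefficients of $Lp$, since these enter only one row of $C_{Lp}$. All three factors are thus affine in $(\alpha,\beta)$. So $N$ has degree at most $3$ in $(\alpha,\beta)$ and at most $n-1$ in $z$.

Let $\langle\cdot\rangle$ denote the mean over the unit circle, and put $q=z^{-\ell}Lp=U+\omega W$. If $K$ also stabilizes $\theta_{\alpha,\beta}$, Parseval's identity gives
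$$
\delta^2J_{\theta_{\alpha,\beta}}(K)=\Big\langle\frac{\operatorname{tr}\big(Q_KN(z)\Sigma N(1/z)^\top\big)}{q(z)q(1/z)}\Big\rangle
=\sum_{a+a'\le6}\alpha^a\beta^{a'}\Big\langle\frac{g_{aa'}(\nu)}{q(z)q(1/z)}\Big\rangle. \tag{8}
$$
Here we used that the trace is invariant under $z\mapsto1/z$. The $g_{aa'}$ are polynomials of degree at most $n-1\le2\ell$ that do not depend on $(\alpha,\beta)$.

**Separation of variables.** The polynomials $U$ and $W$ are coprime, since a common root would give the Schur polynomial $p$ roots $z_0$ and $1/z_0$. One of them has degree exactly $\ell$. So any $g$ of degree at most $2\ell$ can be written as $g=\varphi_1U+\varphi_2W$ with $\deg\varphi_1,\deg\varphi_2\le\ell$.

The function $H=(\omega\varphi_1-\varphi_2)/q$ is holomorphic on $|z|\ge1$ and bounded at infinity. Thus $H=\sum_{j\ge0}H_jz^{-j}$, with geometric convergence on the circle. Direct expansion gives
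$$
H(z)-H(1/z)=\delta\,(\zeta-1/\zeta)\,\frac{g(\nu)}{q(z)q(1/z)} .
$$
The mean of $(z^j-z^{-j})/(z-z^{-1})$ is $1$ for odd $j$ and $0$ for even $j$. Therefore
$$
\delta\Big\langle\frac{g(\nu)}{q(z)q(1/z)}\Big\rangle=\pm\tfrac12\big(H(1)-H(-1)\big),
$$
where the sign depends only on the parity of $n$.

Since $\omega(1)=\alpha$ and $\omega(-1)=\beta$, the value $H(1)$ depends only on $\alpha$, and $H(-1)$ only on $\beta$. Substituting in (8) gives functions $f_{aa'},\tilde f_{aa'}$ such that
$$
(\alpha-\beta)^3J_{\theta_{\alpha,\beta}}(K)=\sum_{a+a'\le6}\alpha^a\beta^{a'}\big(f_{aa'}(\alpha)+\tilde f_{aa'}(\beta)\big).
$$
A seventh difference in $\beta$ annihilates the terms with $f$, and a seventh difference in $\alpha$ annihilates those with $\tilde f$. This is (2). ∎

### Proof of Lemma 3

Fix a regular point for $\theta_0$. Choose affine coordinates $(\kappa,s)\in\mathbb C^{d-1}\times\mathbb C$ centered at its gain, with $\partial_s\phi\ne0$.

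By the implicit function theorem and (5), there are $s_0>0$, a closed ball $\mathcal V$ about $\kappa=0$, and a closed ball $\mathcal P_0$ about $\theta_0$ with the following property. On a neighborhood of $\mathcal P_0\times\mathcal V\times\{|s|\le s_0\}$,
$$
J_\theta(\kappa,s)=\frac{\rho(\theta,\kappa)}{s-p(\theta,\kappa)}+\text{holomorphic}.
$$
Here $p$ and $\rho$ are holomorphic, $|p|\le s_0/2$, and $|\rho-\rho_*|\le|\rho_*|/2$ for a constant $\rho_*\ne0$. Moreover, $D_\theta$ vanishes there only at $s=p$. We take $\mathcal P_0$ small enough that its elements are plants stabilized by all of $\mathcal K$.

**Step 1: every perturbation moves the pole.** Suppose that $\partial_\theta p(\theta_0,\kappa)[\Psi]=0$ for all $\kappa\in\mathcal V$. By (6),
$$
\lambda_2y_1^\top\Psi e_1+\lambda_1y_2^\top\Psi e_2=0 \tag{9}
$$
near the chosen point of $\mathcal W$. By irreducibility, (9) holds at all regular points.

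At any regular point, take $j\ge3$ and choose $a$ with $y_1^\top Ba=1$ and $y_2^\top Ba=0$. For small $\tau$, the gains $K+\tau ay_j^\top$ give a curve of regular points along which $\lambda_1,\lambda_2,e_1,e_2$ are constant. Differentiating the left eigenvector equations at $\tau=0$ gives
$$
\dot y_1=\frac{y_j}{\lambda_j-\lambda_1},\qquad\dot y_2=0 .
$$
Differentiating (9) now yields $y_j^\top\Psi e_1=0$. This holds for all $j\ge3$, so $\Psi e_1\in\operatorname{span}(x_1,x_2)$.

By density and Lemma 5, $\Psi=a_1\theta_0+a_0\pi$. Then (9) becomes $2a_1+a_0(\lambda_1+1/\lambda_1)\equiv0$, so $\Psi=0$.

**Step 2: one line separates the poles.** For $\theta,\theta'\in\mathcal P_0$ and $\|\Psi\|=1$, consider the holomorphic function
$$
\kappa\mapsto\int_0^1\partial_\theta p\big(\theta'+\tau(\theta-\theta'),\kappa\big)[\Psi]\,d\tau .
$$
By Step 1 and compactness, we can shrink $\mathcal P_0$ so that none of these functions vanishes identically. Let $\epsilon_0$ be its radius.

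No product of $k$ such functions vanishes identically either. By compactness, the maximum modulus of such a product on $\mathcal V$ is bounded below, while each factor is bounded above. Apply this with $\Psi$ in the direction of $\theta-\theta_j'$ in the $j$th factor. We obtain $c_1>0$ such that, for any $\theta,\theta'_1,\dots,\theta'_k\in\mathcal P_0$, some $\kappa\in\mathcal V$ satisfies
$$
|p(\theta,\kappa)-p(\theta_j',\kappa)|\ge c_1\|\theta-\theta_j'\|\qquad\text{for all }j. \tag{10}
$$

**Step 3: a contour estimate.** Let $w>0$ be the distance between the fleets, and let $\Delta=\|\nabla J_{\rm avg}-\nabla J'_{\rm avg}\|_{\mathcal K}$. By symmetry, assume that $\theta_1$ is at distance at least $w$ from every plant of the second fleet. Fix $\kappa$ as in (10) for these plants.

Let $G$ be $J_{\rm avg}-J'_{\rm avg}$ minus its value at the center of $\mathcal K$. Then $|G|\le C\Delta$ on $\mathcal K$. Multiplying $G$ by the denominators $D_\theta$ of the at most $2k$ distinct plants gives a polynomial of bounded degree. All norms on such polynomials are equivalent, so this polynomial has modulus at most $C\Delta$ on $\mathcal V\times\{|s|=s_0\}$. The denominators are bounded away from zero on that set, so $|G|\le C\Delta$ there too.

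Let $p_j$ be the pole positions of these plants at $\kappa$. The maximum principle gives
$$
\Big|G(\kappa,s)\prod_j(s-p_j)\Big|\le C\Delta\qquad(|s|\le s_0).
$$

Choose $c_2>0$ with $2c_2<c_1$ and $4c_2\epsilon_0\le s_0/2$. Some circle $\Gamma$ centered at $p(\theta_1,\kappa)$, with radius in $[c_2w,2c_2w]$, stays at distance at least $c_2w/(8k)$ from all the $p_j$. Indeed, the excluded radii have total length at most $c_2w/2$.

This circle lies in $\{|s|\le s_0\}$. It encloses the pole of $\theta_1$ and no pole of the second fleet. Each enclosed agent contributes a residue $\rho/M$ with $\operatorname{Re}(\rho/\rho_*)\ge\frac12$. Since $w\le2\epsilon_0$ and there are at most $2k$ poles,
$$
\frac{|\rho_*|}{2M}\le\Big|\frac1{2\pi\mathrm i}\oint_\Gamma G\,ds\Big|\le Cw\cdot\Delta\,w^{-2k}.
$$
Hence $\Delta\ge cw^{2k-1}$. ∎

### Proof of Lemma 4

Let $N=2k-1$. For $h\in(0,\infty)^N$, set $h_0=h_{N+1}=0$. Call $h$ *solvable* if there are knots $0=s_0<\dots<s_N=1$ with
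$$
\sum_{j=0}^N(-1)^j(h_j+h_{j+1})s_j^l=0,\qquad1\le l\le N-1. \tag{11}
$$

The solvable set is nonempty. For $h_j=\binom{N-1}{j-1}$ and $s_j=j/N$, the left side of (11) is an $N$th finite difference of $s^l$.

It is open, because the Jacobian of (11) in $s_1,\dots,s_{N-1}$ is a Vandermonde matrix with its rows and columns scaled by nonzero factors.

It is also closed in $(0,\infty)^N$. Equation (11) says that the step function equal to $(-1)^jh_j$ on $(s_{j-1},s_j)$ is orthogonal to all polynomials of degree at most $N-2$. If solvable vectors converge in $(0,\infty)^N$, a subsequence of their knots converges. The limiting step function is nonzero almost everywhere and has the same orthogonality property. It must change sign at least $N-1$ times, since otherwise a polynomial of degree at most $N-2$ would match its sign. So no interval collapses.

By connectedness, every $h$ is solvable. Choose positive integers $h_1,\dots,h_N$ with sum $M$, and give $s_j$ multiplicity $h_j+h_{j+1}$. The even-indexed knots and the odd-indexed knots form the required lists. ∎
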